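# A short proof of the reduction to rank-1 approximations for low-rank tensors with generic structured factors and a full-rank unfolding

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Comon, Sørensen and Tsigaridas stated that a tensor whose factor matrices lie partly in known linear spaces can be decomposed by linear algebra and rank-1 approximations. They work with an unfolding whose rank equals the number of terms, and infer from a count of equations that a linear system is generically uniquely solvable. We give one short argument that replaces their case-by-case reductions, under the same rank hypothesis and a weaker hypothesis on the linear system. We then prove that their count implies this weaker hypothesis when the linear spaces, and the factors in them, are generic. Two examples show that the count does not suffice for arbitrary linear spaces, and that unique solvability can fail even for generic ones. When it fails for generic spaces, further linear equations take the place of one rank-1 approximation.

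## 1. MOTIVATION

Finite procedures for writing a tensor as a sum of rank-1 terms are scarce, and known structure in the factors is one way to obtain them. Comon, Sørensen and Tsigaridas [1] consider tensors of order $d$ with $R$ terms, in which $m$ factor matrices belong to given linear spaces. Their Propositions 8–10 treat $(d,m)=(3,1),(3,2),(4,2)$, and Proposition 11 states the general case without proof. The numerical condition is

$$R^2-KR+\omega-1\le 0, \tag{1}$$

where $K$ is the product of the dimensions of the structured modes, and $\omega$ the product of the dimensions of the linear spaces.

The proofs in [1] introduce an unknown mixing matrix, normalize it with the help of three lemmas, and write a linear system. That this system generically has a single solution is asserted from (1). The method was continued for banded factors in [2]. Its account in [3], on which we rely for that work, keeps full rank of the system as a hypothesis. We know of no earlier proof that the count is sufficient.

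Section 4 proves the reduction for all $m<d$ at once, with no mixing matrix and no normalization. It covers every instance in which the rank and solvability assumptions of [1] hold. Section 5 supplies the step that [1] asserts: under the rank assumption, (1) suffices for generic structures. The additional bound $\omega\le K^2/4$ of [1] is not needed. Section 6 shows why the assertion has to be qualified.

Two ingredients are borrowed. Eliminating the mixing matrix with a left null space is the subspace method of blind identification [4]. Lemma 5 is a form of the rank-preserving scaling of [5], [6] and [7, §3.2]; its short proof is included.

## 2. NOTATION

Scalars lie in $\mathbb F=\mathbb R$ or $\mathbb C$. Vectors and matrices are in boldface, and $\mathbf H^+$ is the pseudo-inverse of $\mathbf H$. The symbol $\otimes$ denotes the Kronecker product. An array is identified with the vector of its entries in lexicographic order, so rank-1 tensors are the nonzero Kronecker products of vectors.

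A mode-$\mu$ fibre of an array is the vector obtained by fixing all indices but the $\mu$th. Every mode-$\mu$ fibre of $\mathbf a_1\otimes\dots\otimes\mathbf a_m$ is a multiple of $\mathbf a_\mu$. Data are noiseless, so all rank-1 approximations below are exact factorizations.

## 3. STRUCTURED TENSOR DECOMPOSITION

**Definition 1.** Let $1\le m<d$. A *structured decomposition* of a $K_1\times\dots\times K_d$ tensor is an expression

$$\mathcal T=\sum_{r=1}^R\mathbf a_{1r}\otimes\dots\otimes\mathbf a_{dr},\qquad \mathbf a_{\mu r}=\mathbf S_{\mu r}\boldsymbol\alpha_\mu\quad\text{for }\mu\le m,$$

where the $K_\mu\times\omega_\mu$ matrices $\mathbf S_{\mu r}$ are known.

This is the model of [1]. The $\mu$th factor matrix is a combination of $\omega_\mu$ basis matrices with coefficients $\boldsymbol\alpha_\mu$, and $\mathbf S_{\mu r}$ collects the $r$th columns of those basis matrices.

Put $K=K_1\cdots K_m$, $\omega=\omega_1\cdots\omega_m$, and

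$$\mathbf L_r=\bigotimes_{\mu\le m}\mathbf S_{\mu r},\qquad \boldsymbol\alpha=\bigotimes_{\mu\le m}\boldsymbol\alpha_\mu,\qquad \mathbf h_r=\mathbf L_r\boldsymbol\alpha=\bigotimes_{\mu\le m}\mathbf a_{\mu r},\qquad \mathbf g_r=\bigotimes_{\mu>m}\mathbf a_{\mu r}.$$

Let $\mathbf H$ and $\mathbf G$ have columns $\mathbf h_r$ and $\mathbf g_r$. The unfolding of $\mathcal T$ with rows indexed by the first $m$ modes is

$$\mathbf T=\mathbf H\mathbf G^{\mathsf T}.$$

Let $E$ be the column space of $\mathbf H$, and define

$$Z=\{\mathbf x\in\mathbb F^\omega:\ \mathbf L_r\mathbf x\in E\text{ for all }r\}.$$

Clearly $\boldsymbol\alpha\in Z$.

The proofs in [1] rest on the hypothesis of its Lemma 4, that $\mathbf H$ and $\mathbf G$ have rank $R$. In that case $E$ is also the column space of $\mathbf T$. We can therefore compute from the data a $(K-R)\times K$ matrix $\mathbf Q$ with kernel $E$, and $Z$ is the solution space of

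$$\mathbf Q\mathbf L_r\mathbf x=\mathbf 0,\qquad 1\le r\le R. \tag{2}$$

Condition (1) says that the number $R(K-R)$ of these equations is at least $\omega-1$.

**Definition 2.** The space $Z$ is *separating* if $\mathbf L_r\mathbf x$ is a multiple of $\mathbf h_r$ for all $\mathbf x\in Z$ and all $r$.

In particular, $Z$ is separating when it is the line $\mathbb F\boldsymbol\alpha$.

**Definition 3.** A property holds *generically* if it holds outside the zero set of a nonzero polynomial in the entries of all the $\mathbf S_{\mu r}$ and $\boldsymbol\alpha_\mu$. We call these entries the *parameters*.

## 4. NON-ITERATIVE SOLUTIONS

**Proposition 4.** *Suppose that $\mathbf H$ and $\mathbf G$ have rank $R$ and that $Z$ is separating. Then the terms of the $R$-term structured decomposition are unique. After solving (2), one obtains the structured factors*

*(a) by one rank-1 approximation of order $m$, if $Z$ is a line;*

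*(b) in any case, by one linear system per structured factor. For $m=1$ this system is (2) itself.*

*The remaining factors follow from $R$ rank-1 approximations of order $d-m$.*

*Proof.* We first find vectors $\boldsymbol\beta_\mu$ such that every $\mathbf S_{\mu r}\boldsymbol\beta_\mu$ is a nonzero multiple of $\mathbf a_{\mu r}$.

(a) A nonzero element of $Z$ is a multiple of $\boldsymbol\alpha$. Factor it as $\boldsymbol\beta_1\otimes\dots\otimes\boldsymbol\beta_m$.

(b) We have $\mathbf L_rZ=\mathbb F\mathbf h_r$, and the nonzero fibres of a generator give the lines $\mathbb F\mathbf a_{\mu r}$. For each $\mu$, solve the linear conditions $\mathbf S_{\mu r}\boldsymbol\beta_\mu\in\mathbb F\mathbf a_{\mu r}$, $1\le r\le R$. Take a solution for which none of these $R$ vectors vanishes. Since $\boldsymbol\alpha_\mu$ is such a solution, this excludes only $R$ proper subspaces of the solution space.

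The structured factors so obtained yield a known matrix $\mathbf H'=\mathbf H\mathbf D$, with $\mathbf D$ diagonal and invertible. Then

$$(\mathbf H')^+\mathbf T=\mathbf D^{-1}\mathbf G^{\mathsf T}. \tag{3}$$

The $R$ rows of (3) are rank-1 tensors of order $d-m$, and factoring them completes the decomposition.

Finally, let $\mathbf T=\mathbf H'\mathbf G'^{\mathsf T}$ come from any $R$-term structured decomposition. Since $\mathbf T$ has rank $R$, the columns of $\mathbf H'$ span $E$. Its coefficient vector $\boldsymbol\alpha'$ thus lies in $Z$, so $\mathbf H'=\mathbf H\mathbf D$ as above. By (3), the terms are the same. ∎

To compare with [1], let the columns of $\mathbf U$ be a basis of $E$. The system used there is, up to transposition,

$$[\mathbf L_1\mathbf x,\dots,\mathbf L_R\mathbf x]=\mathbf U\mathbf N.$$

Its solutions $(\mathbf x,\mathbf N)$ correspond bijectively to $\mathbf x\in Z$. If setting one unknown to 1 leaves a single solution, then $Z$ is a line. So case (a) and equation (3) are all that is needed in that situation.

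For structures stable under column scaling, [1] fixes the $R$ diagonal entries of $\mathbf N$ instead. Uniqueness then gives $\dim Z\le R$. The left side already takes every value $\mathbf H\mathbf D$ with $\mathbf D$ diagonal as $\mathbf x$ ranges over $Z$, so it takes no other value. Hence $Z$ is separating in this situation too.

## 5. SOLUTIONS FOR GENERIC STRUCTURES

It remains to pass from the count (1) to the hypothesis of Proposition 4.

**Lemma 5.** *Let $\mathbf e_0,\dots,\mathbf e_{K-1}$ be a basis of $\mathbb F^K$, and define $\boldsymbol\Lambda(t)\mathbf e_i=t^i\mathbf e_i$. Let $V$ be spanned by $n\le K$ vectors whose $K\times n$ coordinate matrix has no vanishing $n\times n$ minor. Then, for every subspace $U$ and all small $t\ne0$,*

$$\dim(\boldsymbol\Lambda(t)U+V)=\min(K,\ \dim U+n).$$

*Proof.* Take an echelon basis $\mathbf u_j=\mathbf e_{p_j}+(\text{later basis vectors})$ of $U$, with distinct $p_1,\dots,p_k$. The vectors $t^{-p_j}\boldsymbol\Lambda(t)\mathbf u_j$ span $\boldsymbol\Lambda(t)U$ and tend to $\mathbf e_{p_j}$ as $t\to0$. By the hypothesis on minors, these limits and $V$ together span a space of dimension $k+\min(K-k,n)$. This is the largest possible value, and a small perturbation cannot lower a rank. ∎

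**Proposition 6.** *If (1) holds, then generically $\mathbf H$ has rank $R$ and $Z$ is separating.*

*Proof.* Note that (1) forces $R\le K$. Let

$$Z_r=\{\mathbf x:\ \mathbf L_s\mathbf x\in E\text{ for all }s\ne r\}.$$

For each $r$, replace the first standard basis vector of $\mathbb F^{K_\mu}$ by $\mathbf a_{\mu r}$; generically this gives a basis. The Kronecker products of these bases, in lexicographic order, form a basis $\mathcal B_r$ of $\mathbb F^K$. We use two generic properties.

**(i)** $\mathbf H$ has rank $R$, and for each $r$ the coordinate matrix of $(\mathbf h_s)_{s\ne r}$ in $\mathcal B_r$ has no vanishing maximal minor.

Indeed, the $\mathbf h_s$ range independently over all Kronecker products, and these span $\mathbb F^K$. Hence none of the minors involved vanishes identically.

**(ii)** $Z$ and each $Z_r$ have the least dimension possible among parameters with $\operatorname{rank}\mathbf H=R$.

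Indeed, for such parameters $\dim Z$ is the nullity of the map $(\mathbf x,(\mathbf n_s)_s)\mapsto(\mathbf L_s\mathbf x-\mathbf H\mathbf n_s)_s$. Its matrix is polynomial in the parameters, so it generically attains its largest rank. The same applies to $Z_r$, omitting $s=r$.

Fix parameters satisfying (i) and (ii), and put $U_r=\mathbf L_rZ_r$. The map $\mathbf x\mapsto\mathbf L_r\mathbf x+E$ sends $Z_r$ onto $(U_r+E)/E$ with kernel $Z$. Therefore

$$\dim(U_r+E)=R+\dim Z_r-\dim Z. \tag{4}$$

Relabelling the $R$ terms shows that the least possible dimension of $Z_r$ does not depend on $r$. So (4) has the same value $\delta$ for every $r$.

*Case $\delta=K$.* Consider the map $\mathbf x\mapsto(\mathbf L_s\mathbf x+E)_s$ from $\mathbb F^\omega$ to $(\mathbb F^K/E)^R$. It sends each $Z_r$ onto the $r$th summand, so it is surjective. Its kernel $Z$ has dimension $\omega-R(K-R)$, which is at most 1 by (1). Thus $Z=\mathbb F\boldsymbol\alpha$.

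*Case $\delta<K$.* Fix $r$, and define $\boldsymbol\Lambda(t)$ in the basis $\mathcal B_r$. It is a Kronecker product $\boldsymbol\Lambda_1\otimes\dots\otimes\boldsymbol\Lambda_m$, where $\boldsymbol\Lambda_\mu$ multiplies the $i$th chosen basis vector of $\mathbb F^{K_\mu}$, counted from $i=0$, by $t^{\,iK_{\mu+1}\cdots K_m}$. In particular, $\boldsymbol\Lambda_\mu$ fixes $\mathbf a_{\mu r}$.

For this $r$ only, replace every $\mathbf S_{\mu r}$ by $\boldsymbol\Lambda_\mu\mathbf S_{\mu r}$. This leaves $\mathbf H$, $E$ and $Z_r$ unchanged, and turns $U_r$ into $\boldsymbol\Lambda(t)U_r$. By (ii) it cannot lower $\dim Z$. Apply (4) to the new parameters, and then Lemma 5 with $V=\operatorname{span}(\mathbf h_s)_{s\ne r}\subseteq E$. For small $t\neq0$ we get

$$\delta\ \ge\ \dim(\boldsymbol\Lambda(t)U_r+E)\ \ge\ \min(K,\ \dim U_r+R-1).$$

Since $\delta<K$, it follows that $\dim(U_r\cap E)=\dim U_r+R-\delta\le1$. But $\mathbf h_r\in\mathbf L_rZ\subseteq U_r\cap E$, so $\mathbf L_rZ=\mathbb F\mathbf h_r$. ∎

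Propositions 4 and 6 together give the main statement of [1], with its hypotheses made explicit.

**Corollary 7.** *Let $1\le m<d$, and assume (1). For generic parameters, and for all unstructured factors such that $\mathbf G$ has rank $R$, the structured decomposition is computed by solving linear systems, by at most one rank-1 approximation of order $m$, and by $R$ rank-1 approximations of order $d-m$.*

For $m=1$, the setting of Proposition 8 of [1], Lemma 5 and the case distinction can be skipped. Fix $\boldsymbol\alpha\neq\mathbf 0$, a complement $W$ of $\mathbb F\boldsymbol\alpha$, and $\mathbf H$ of rank $R$. The restrictions of the $\mathbf L_r=\mathbf S_{1r}$ to $W$ are still free. On $W$, system (2) is therefore an arbitrary $R(K-R)\times(\omega-1)$ matrix, which (1) allows us to choose injective. By (ii), $Z$ is generically a line.

Moreover, for $m=1$ the hypothesis on $\mathbf G$ is automatic when $\mathcal T$ has rank $R$. A relation such as $\mathbf g_R=\sum_{r<R}c_r\mathbf g_r$ would give the shorter decomposition $\sum_{r<R}(\mathbf h_r+c_r\mathbf h_R)\otimes\mathbf g_r$.

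## 6. EXAMPLES

### 6.1. Banded Toeplitz factors

Proposition 4 can be applied to a particular structure without any genericity. Let each structured factor be nonzero and lower triangular Toeplitz, with bandwidth $\omega_\mu=K_\mu-R+1$. Read arrays as polynomials in $z_1,\dots,z_m$, and put $w=z_1\cdots z_m$. Then $\mathbf L_r$ is multiplication by $w^{r-1}$. So $\mathbf H$ has rank $R$, and $E=\{p(w)\boldsymbol\alpha:\deg p<R\}$.

If $\mathbf x\in Z$, the condition for $r=1$ gives $\mathbf x=p(w)\boldsymbol\alpha$, and the condition for $r=R$ forces $p$ to be constant. Thus $Z$ is a line, and Proposition 4(a) applies whenever $\mathbf G$ has rank $R$.

### 6.2. A structure for which the count fails

Take $m=1$, $R\ge2$ and $K=2R$, with the space of matrices whose last $R$ rows vanish. Then $\omega=R^2=K^2/4$, and (1) holds. For every factor of rank $R$, however, $E$ is the span of the first $R$ coordinate vectors, and $Z=\mathbb F^\omega$. Neither (2) nor the equivalent system of [1] puts any constraint on the factor. So genericity of the factors within an arbitrary fixed structure is not enough.

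### 6.3. Two factors for which the solution is never unique

Take $m=R=2$, $(K_1,K_2)=(3,4)$ and $(\omega_1,\omega_2)=(4,5)$. Then $K=12$, $\omega=20\le K^2/4$, and (1) holds. Whatever the structure, there are nonzero vectors $\mathbf u\in\ker\mathbf S_{11}$ and $\mathbf v\in\ker\mathbf S_{22}$, and

$$\mathbf L_1(\mathbf u\otimes\mathbf v)=\mathbf L_2(\mathbf u\otimes\mathbf v)=\mathbf 0.$$

Any multiple of $\mathbf u\otimes\mathbf v$ can thus be added to $\mathbf x$ without changing $\mathbf N$. The generic determination of $\mathbf x$ asserted in the proof of Proposition 9 of [1] fails for all structures of these dimensions. For generic ones with $\mathbf G$ of rank $R$, Propositions 4(b) and 6 still deliver the decomposition.

## 7. CONCLUDING REMARKS

When the linear system of [1] is uniquely solvable up to scale, the whole reduction consists of equations (2) and (3). The count (1) does not guarantee this. For generic structures it does guarantee that no solution mixes the columns of $\mathbf H$, which is enough.

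Corollary 7 keeps the full numerical range (1), for every order $d$ and every $m<d$. It differs from a literal reading of [1] in three respects:

- The structure is generic, for the reason given in Section 6.2.
- For $m\ge2$, further linear systems may replace the rank-1 approximation of order $m$, for the reason given in Section 6.3.
- The rank hypothesis on $\mathbf G$, which [1] uses through its Lemma 4, is stated.

If all $d$ modes are treated as structured, $\mathbf G$ is a single row and this hypothesis fails for $R>1$. We make no claim about that case.
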